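# The Dimension of the Input Space Determines the Overshoot of Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the kernel regularized least squares estimator can leave the range of the outputs, for the best kernel and the worst distribution. The answer is governed by the topological dimension of the input space. In dimension at most one, some universal kernel never overshoots. In dimension two, every nondegenerate kernel overshoots by a factor growing faster than $\log(1/\lambda)$, and some universal kernel overshoots by at most a power of $\log(1/\lambda)$. In dimension three or more, every nondegenerate kernel attains the largest possible order $\lambda^{-1/2}$, and the sensitivity bound $\lambda^{-3/2}m^{-1}$ used for output perturbation is sharp. We also show that clipping can be bounded on a universal reproducing kernel Hilbert space exactly when the dimension is at most two.

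**Keywords**

Least Squares Regularization, Sensitivity, Lebesgue Constant, Topological Dimension

## 1. Introduction

Output perturbation calibrates noise to the worst behavior of an algorithm over all samples [1]. When Nie and Wang [2] apply it to least squares regularization, they use two estimates for the size of the solution. The privacy analysis uses a bound of order $M/\sqrt\lambda$, where $M$ bounds the outputs. The proof of their Proposition 4 uses $\|f_\lambda\|_\infty\le M$, drawn from an operator bound that is valid in $L^2$. An empirical measure is itself a distribution, so both estimates concern the same quantity. Can the kernel be chosen so that the second one is true, at least up to a constant? When is the first one the truth?

We use the model of [2]. The input space $X$ is a compact metric space and $Z=X\times[-M,M]$. A Mercer kernel $K$ has reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, sections $K_x=K(x,\cdot)$ and bound $\kappa=\sup_x\sqrt{K(x,x)}$. For a distribution $\rho$ on $Z$ and $\lambda>0$, put
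$$\mathcal E(f)=\int_Z(f(x)-y)^2\,d\rho,\qquad f_\lambda=\arg\min_{f\in\mathcal H_K}\ \mathcal E(f)+\lambda\|f\|_K^2 .$$
For the empirical measure of $\mathbf z\in Z^m$ we write $\mathcal E_{\mathbf z}$ and $f_{\mathbf z,\lambda}$. The projection $\pi$ clips function values to $[-M,M]$.

**Definition 1** *The overshoot of $K$ is measured by*
$$\Lambda(\lambda)=\sup_\rho\frac{\|f_\lambda\|_\infty}{M},\qquad \Lambda_m(\lambda)=\sup_{\mathbf z\in Z^m}\frac{\|f_{\mathbf z,\lambda}\|_\infty}{M}.$$
*The kernel is nondegenerate if $K_x$ and $K_{x'}$ are linearly independent whenever $x\ne x'$. It is universal if $\mathcal H_K$ is dense in $C(X)$.*

Universal kernels are strictly positive definite, and strictly positive definite kernels are nondegenerate. For the latter two classes no smoothness is implied. If $K$ is strictly positive definite, we let $\Lambda_m(0)$ be the supremum of the Lebesgue constants of minimum norm interpolation on at most $m$ nodes.

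By linearity the overshoot does not depend on $M$. Comparison with $f=0$ gives
$$\Lambda_m(\lambda)\le\Lambda(\lambda)\le\kappa/\sqrt\lambda. \tag{1}$$
Our main result, Theorem 2, describes what happens as $\lambda\to0$.

| $\dim X$ | Every nondegenerate kernel | Some universal kernel |
|---|---|---|
| $\le1$ | no obstruction | $\Lambda\le1$ |
| $2$ | $\Lambda/\log(1/\lambda)\to\infty$ | $\Lambda\le C\log^C(e/\lambda)$ |
| $\ge3$ | $\Lambda\ge c\lambda^{-1/2}$ | $\Lambda\le\kappa\lambda^{-1/2}$ |

The earlier bounds that we know restrict the design or the kernel. Lebesgue constants are bounded for quasi-uniform nodes in [3], and the sup-norm estimates of [4] assume an embedding property of the marginal distribution. Song, Zhang and Hickernell [5] require $\Lambda_m(0)\le1$ for their $\ell^1$ representer theorem, and verify it for two univariate kernels. The classical source of such maximum principles is the theory of Dirichlet spaces [6]. Within that theory, dimension restrictions are known under regularity assumptions [7]. Our lower bounds need no Markov property, invariance or smoothness. In that respect they resemble Mairhuber's theorem [8].

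We use three facts about the dimension of separable metric spaces. The first two are in [9], and the third is due to Hurewicz [10].

- **(D1)** A countable union of closed subsets of dimension at most $n$ has dimension at most $n$.
- **(D2)** Subspaces of countable products of zero-dimensional spaces have dimension at most $0$. A union of $d$ sets of dimension at most $0$ has dimension at most $d-1$.
- **(D3)** If $X$ is compact and $\dim X\le d$, some continuous map $X\to[0,1]^d$ has all fibers of dimension at most $0$.

## 2. Lower Bound for Every Kernel

In this section the positive constants $c,C$ may depend on $K$ and $X$.

**Theorem 1** *Let $K$ be nondegenerate, $0<\lambda\le1$ and $\delta=\lambda+1/m$.*

1. *If $\dim X\ge3$, then $\Lambda_m(\lambda)\ge c\,\delta^{-1/2}$.*
2. *If $\dim X\ge2$, then $\Lambda_m(\lambda)/\log(1/\delta)\to\infty$ as $\delta\to0$.*

*For strictly positive definite $K$, both statements also hold with $\lambda=0$.*

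The idea is to place the sample near the zero set of a function $w\in\mathcal H_K$ and to label it by $w$. The labels are then tiny, yet the estimator recovers a substantial part of $w$. The first lemma measures this part.

**Lemma 1** *Let $w=\sum_jc_jK_{a_j}$ be a finite sum, and suppose $|w(x_i)|\le\tau$ for $i=1,\dots,m$. Let $g=\frac1m\sum_is_iK_{x_i}$ with $|s_i|\le1$. Then*
$$\langle w,g\rangle_K^2\le\tau\Big(\sum_j|c_j|\Big)\Lambda_m(\lambda)\,\big(\|g\|_K^2+\lambda\big).$$

*Proof.* Let $f$ be the estimator for the labels $w(x_i)$, so that $\|f\|_\infty\le\tau\Lambda_m(\lambda)$. Let $e\ge0$ be given by $e^2=\frac1m\sum_i(w-f)(x_i)^2$. The normal equation, tested with $w-f$, gives $e^2=\lambda\langle f,w-f\rangle_K$. Hence
$$\|f\|_K^2+e^2/\lambda=\langle f,w\rangle_K=\sum_jc_jf(a_j)\le\tau\Big(\sum_j|c_j|\Big)\Lambda_m(\lambda).$$
Also $|\langle w,g\rangle_K|\le\|f\|_K\|g\|_K+e$, and the Cauchy–Schwarz inequality finishes the proof. For $\lambda=0$, use $e=0$ and $\|f\|_K^2=\langle f,w\rangle_K$. ∎

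The second lemma is a version of Nöbeling's projection theorem [11].

**Lemma 2** *Let $K$ be nondegenerate and $\dim X\ge d\ge1$. There are points $a_0,\dots,a_d$ and a compact set $X_0$, with $K_{a_0}>0$ on $X_0$, such that*
$$\psi=(K_{a_1},\dots,K_{a_d})/K_{a_0}$$
*maps $X_0$ onto a set of positive Lebesgue measure in $\mathbb R^d$.*

*Proof.* Cover $X$ by finitely many closed balls, on each of which the section at the center is positive. By (D1), one of them has dimension at least $d$. Call it $X_0$ and its center $a_0$. Let $(b_i)$ be dense in $X$ and put $\psi_i=K_{b_i}/K_{a_0}$. If all $\psi_i$ agree at $x$ and $x'$, then $K_x$ and $K_{x'}$ are proportional, so $x=x'$. Thus $(\psi_i)$ embeds $X_0$ in $\mathbb R^{\mathbb N}$.

Suppose that every choice of $d$ coordinates has a null image. Take independent $\xi_i$, uniform on $[0,1]$. Almost surely, no $x\in X_0$ satisfies $\psi_i(x)\in\xi_i+\mathbb Q$ for $d$ distinct indices, since the contrary event is a countable union of null events. Fix such $\xi_i$, and let $Y_k$ be the set of points with exactly $k$ such indices.

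Fixing these indices and their values divides $Y_k$ into countably many relatively closed sets. Each embeds in a product of copies of the irrationals, so $\dim Y_k\le0$. Since $X_0=Y_0\cup\dots\cup Y_{d-1}$, this contradicts (D2). ∎

*Proof of Theorem 1.* Apply Lemma 2 with $d=3$ or $d=2$. The set $P=\psi(X_0)$ lies in a ball of radius $R_0$ about the origin. A continuous surjection between compact metric spaces has a Borel right inverse, so we may choose a Borel map $p\mapsto x(p)\in X_0$ with $\psi(x(p))=p$.

Let $0<t\le1$ and $\chi_t(u)=t^{-1}\operatorname{sgn}(u)\mathbf 1_{|u|\le t}$. For $(\theta,q)\in\Theta=S^{d-1}\times[-R_0-1,R_0+1]$, define
$$w_{\theta,q}=\sum_{j=1}^d\theta_jK_{a_j}-qK_{a_0},\qquad G^t_{\theta,q}=\int_P\chi_t(\theta\cdot p-q)\,K_{x(p)}\,dp .$$
We have $w_{\theta,q}(x(p))=(\theta\cdot p-q)K_{a_0}(x(p))$ and $\int u\chi_t(u)\,du=t$. Therefore
$$\int_\Theta\langle w_{\theta,q},G^t_{\theta,q}\rangle_K\,dq\,d\theta=c_0t,\qquad c_0=|S^{d-1}|\int_PK_{a_0}(x(p))\,dp>0. \tag{2}$$

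Next we bound $G^t$. The function $\Phi(p)=\mathbf 1_P(p)K_{x(p)}$ belongs to $L^2(\mathbb R^d;\mathcal H_K)$, so $h(\xi)=\|\widehat\Phi(\xi)\|_K^2$ is integrable. The Fourier transform of $q\mapsto G^t_{\theta,q}$ at $u$ is $\widehat{\chi_t}(-u)\widehat\Phi(u\theta)$, and $|\widehat{\chi_t}(u)|\le\min\{t|u|,2\}$. Plancherel's theorem and polar coordinates give
$$\int_\Theta\|G^t_{\theta,q}\|_K^2\,dq\,d\theta\le CI(t),\qquad I(t)=\int_{\mathbb R^d}h(\xi)\,\frac{\min\{t^2|\xi|^2,1\}}{|\xi|^{d-1}}\,d\xi. \tag{3}$$

Now fix $(\theta,q)$, and write $vt$ for the volume of $P'=\{p\in P:|\theta\cdot p-q|\le t\}$. Then $v\le C$. If $v>0$, draw $p_1,\dots,p_m$ independently and uniformly from $P'$. Apply Lemma 1 with $x_i=x(p_i)$, $s_i=\operatorname{sgn}(\theta\cdot p_i-q)$ and $\tau=\kappa^2t$. Here
$$\mathbb Eg=G^t_{\theta,q}/v,\qquad \mathbb E\|g\|_K^2\le\|G^t_{\theta,q}\|_K^2/v^2+\kappa^2/m .$$
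Take expectations, use Jensen's inequality and multiply by $v^2$. We get
$$\langle w_{\theta,q},G^t_{\theta,q}\rangle_K^2\le Ct\,\Lambda_m(\lambda)\big(\|G^t_{\theta,q}\|_K^2+\delta\big),$$
which also holds when $v=0$. Integrating over $\Theta$ and using (2), (3) and Cauchy–Schwarz yields
$$\frac1{\Lambda_m(\lambda)}\le C\,\frac{I(t)+\delta}{t}\qquad(0<t\le1). \tag{4}$$

If $d=3$, then $I(t)\le t^2\int h$. The choice $t=\sqrt{\delta/2}$ proves the first statement.

If $d=2$, then $\int_0^\infty I(t)t^{-2}dt=2\int h<\infty$. For $\delta<1$, integrate (4) against $dt/t$ over $[\delta^{1/2},\delta^{1/4}]$:
$$\frac{\log(1/\delta)}{4\Lambda_m(\lambda)}\le C\int_0^{\delta^{1/4}}\Big(\frac{I(t)}{t^2}+1\Big)dt .$$
The right side tends to $0$ with $\delta$. ∎

**Remark 1** Estimate (3) is the classical smoothing property of the Radon transform [12], which gains $(d-1)/2$ derivatives. With $\lambda=0$, Theorem 1 shows that no continuous strictly positive definite kernel on a set containing a disc satisfies the condition of [5], even with $1$ replaced by a larger constant.

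The bad samples above depend on $\lambda$. A single distribution can also be bad.

**Corollary 1** *Let $K$ be strictly positive definite and $\dim X\ge2$. Then $\limsup_{\lambda\to0}\|f_\lambda\|_\infty=\infty$ for a dense $G_\delta$ set of distributions $\rho$ in the weak topology.*

*Proof.* For fixed $\lambda$, the map $\rho\mapsto f_\lambda\in\mathcal H_K$ is continuous. So $\{\rho:\sup_\lambda\|f_\lambda\|_\infty>n\}$ is open. By Baire's theorem and (1), it suffices to show that this set is dense.

Take a finitely supported $\rho_0$ with input nodes $S_0$. By (D1), some compact subset of $X\setminus S_0$ has dimension at least $2$. Apply Theorem 1 there, with $\lambda=0$, to the kernel of $\{f\in\mathcal H_K:f|_{S_0}=0\}$. This gives new nodes and labels in $[-M,M]$ whose interpolant, with zero data on $S_0$, has sup-norm greater than $n$.

By linearity, for one of the two overall signs of the new labels, this remains true when $S_0$ carries the regression values of $\rho_0$. Mix the new points into $\rho_0$ with arbitrarily small positive mass. As $\lambda\to0$, the function $f_\lambda$ tends to that interpolant. ∎

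## 3. Kernels Compatible with Projection

In this section $d\in\{1,2\}$ and $\dim X\le d$. We first build a space on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and then transfer it to $X$. Let $\mathcal H_0$ be the space of functions with finite norm
$$\|f\|_0^2=\|f\|_2^2+Q(f).$$
For $d=1$ take $Q(f)=\|f'\|_2^2$. For $d=2$ put
$$V_j(f)=4^j\sum_{i=1}^2\|f(\cdot+2^{-j}e_i)-f\|_2^2,\qquad S_j(f)=4^{j-1}\sum_{i=1}^2\|\nabla^2_{ij}f\|_2^2,$$
where $\nabla^2_{ij}f=f(\cdot+2^{-j}e_i)-2f+f(\cdot-2^{-j}e_i)$. Then $V_0=0$, and the parallelogram law gives $S_j=V_j-V_{j-1}$. Fix $j_0\ge5544$ and define
$$\sigma_j=(1+j/j_0)^2,\qquad\beta_j=\sigma_{j+1}-\sigma_j,$$
$$Q(f)=\sum_{j\ge1}\sigma_jS_j(f),\qquad N(f)^2=\sum_{j\ge1}\beta_jS_j(f).$$
The sequence $\beta_j$ is increasing, and
$$\beta_j\le3\sigma_j/(j_0+j). \tag{5}$$
We use the same letter for a quadratic form and its bilinear form.

**Lemma 3** *The space $\mathcal H_0$ contains the smooth functions and has a continuous reproducing kernel $K^0$.*

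*Proof.* The case $d=1$ is standard. Let $d=2$. For smooth $f$ we have $S_j(f)=O(4^{-j})$. The form $Q$ is a Fourier multiplier. If $2^{j-2}<|k|_\infty\le2^{j-1}$, one of the two operators $\nabla^2_{ij}$ multiplies the $k$th character by a number of modulus at least $2$. So the symbol of $Q$ at $k$ is at least $\sigma_j4^j$. There are at most $4^{j+1}$ such $k$, and $\sum_j1/\sigma_j<\infty$. Hence the Fourier series of $K^0$ converges absolutely. ∎

The next lemma shows that $Q$ is close to a Dirichlet form. For $d=2$ and nonnegative $u,v$, put
$$T_j(u,v)=4^j\sum_{i=1}^2\int\big[u(p+2^{-j}e_i)v(p)+u(p)v(p+2^{-j}e_i)\big]dp,\qquad T=\sum_{j\ge1}\beta_jT_j .$$
The form $T$ is increasing in each argument.

**Lemma 4** *Let $d=2$. If $u,v\in\mathcal H_0$ are nonnegative and $uv=0$, then*
$$Q(u,v)\le T(u,v)\le8N(u)N(v). \tag{6}$$
*Moreover, with $\gamma=(1-24/j_0)^{-1}\le2$, every $f\in\mathcal H_0$ satisfies*
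$$Q(f_+)\le\gamma\,Q(f). \tag{7}$$

*Proof.* Let $u,v$ be continuous and nonnegative with $uv=0$, and write $p'=p+2^{-j}e_i$. If $u(p')v(p)>0$, then $u(p)=v(p')=0$. Nonnegativity then gives $u(p')\le\nabla^2_{ij}u(p)$ and $v(p)\le\nabla^2_{ij}v(p')$. The other product is treated in the same way. By Cauchy–Schwarz,
$$T_j(u,v)\le8\sqrt{S_j(u)S_j(v)} .$$
Also $V_j(u,v)=-T_j(u,v)$. Summation by parts gives
$$Q_n:=\sum_{j\le n}\sigma_jS_j=\sigma_nV_n-\sum_{j<n}\beta_jV_j .$$
Thus $Q_n(u,v)\le\sum_{j<n}\beta_jT_j(u,v)$, and (6) follows as $n\to\infty$.

With $u=f_+$ and $v=f_-$, the same bounds and (5) give
$$2Q_n(f_+,f_-)\le\frac{24}{j_0}\big(Q_n(f_+)+Q_n(f_-)\big).$$
Expand $Q_n(f_+-f_-)$ and let $n\to\infty$ to obtain (7). ∎

For $d=1$, inequality (7) holds with $\gamma=1$.

**Proposition 1** *There is a universal Mercer kernel $K$ on $X$ such that $\pi(f)\in\mathcal H_K$ and $\|\pi(f)\|_K\le\gamma\|f\|_K$ for all $f\in\mathcal H_K$.*

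*Proof.* **Labeling the fibers.** By (D3) there is a continuous $\varphi:X\to\mathbb T^d$ whose fibers have dimension at most $0$. Let $B,B'\subset X$ be disjoint closed sets. We claim that for every $U\subset\mathbb T^d$ of small enough diameter, some continuous function $\varphi^{-1}(U)\to\{-1,1\}$ equals $1$ on $B$ and $-1$ on $B'$.

Indeed, each fiber is a disjoint union of two closed sets, one containing its part in $B$ and the other its part in $B'$. Adjoin $B$ and $B'$ to these sets and take disjoint open neighborhoods. By compactness, they cover all fibers over a neighborhood of the base point. The claim follows by taking a Lebesgue number.

Choose countably many pairs $(B,B')$ that together separate the points of $X$. Assign to each pair three grids
$$\{p:\ np_i\in\mathbb Z+a\text{ for some }i\},\qquad a=0,\tfrac13,\tfrac23 ,$$
and enumerate all the grids as $F_1,F_2,\dots$. No point lies on all three grids of a pair. For each pair take $n$ so large that the claim applies to the open cells, and that its three indices $k$ satisfy
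$$\sup_p\min_{p'\in F_k}\|K^0_p-K^0_{p'}\|_0^2\le4^{-k}. \tag{8}$$
Working cell by cell, we get a sign $\omega_k(x)$ that is continuous off $\varphi^{-1}(F_k)$ and separates the corresponding pair there. Set $\omega_k=1$ on $\varphi^{-1}(F_k)$.

**A branched space.** Give $\Omega=\{-1,1\}^{\mathbb N}$ its uniform measure. Let $\mathcal G$ consist of the continuous functions $f$ on $\mathbb T^d\times\Omega$ such that $f(p,\omega)$ does not depend on $\omega_k$ when $p\in F_k$, and
$$\|f\|^2:=\int_\Omega\|f(\cdot,\omega)\|_0^2\,d\omega<\infty .$$
Expand $f=\sum_Af_A(p)\omega_A$ over finite sets $A$, where $\omega_A=\prod_{k\in A}\omega_k$. The two conditions say that $f_A$ vanishes on $\bigcup_{k\in A}F_k$ and that $\|f\|^2=\sum_A\|f_A\|_0^2$ is finite.

Let $K^A$ be the kernel of the subspace of $\mathcal H_0$ that vanishes on this union. For $A\ne\emptyset$, (8) gives $K^A(p,p)\le4^{-\max A}$, and these bounds sum to $1/2$. So all such series converge uniformly, $\mathcal G$ is a Hilbert space, and
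$$\|f\|_\infty\le\kappa_0\|f\|,\qquad\kappa_0^2=K^0(0,0)+1. \tag{9}$$
The space $\mathcal G$ contains the constants, and by (7) it is a vector lattice. Since $Q$ vanishes on constants, two applications of (7) give $\|\pi(f)\|\le\gamma\|f\|$.

**The kernel.** Put $\iota(x)=(\varphi(x),\omega(x))$. The space $\{f\circ\iota:f\in\mathcal G\}$, with the quotient norm, is the RKHS of
$$K(x,x')=\sum_A\omega_A(x)\,\omega_A(x')\,K^A(\varphi(x),\varphi(x')).$$
Each term is continuous, because $K^A$ is continuous and vanishes wherever one of its signs can jump. The series converges uniformly, so $K$ is a Mercer kernel. The bound on $\pi$ passes to the quotient.

Points in different fibers are separated by smooth functions of $p$. Two points in the same fiber are separated by $\omega_k$ times a smooth function supported off $F_k$, for a suitable $k$. The lattice form of the Stone–Weierstrass theorem now shows that $K$ is universal. ∎

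**Remark 2** Truncation is known to be bounded on the Sobolev spaces $H^s$ for $0\le s<3/2$ [13], and its effect on the energy for $s>1$ is studied in [14]. The gluing of sheets follows Laakso [15] and Barlow and Evans [16]. What we need beyond boundedness is (6), in which the interaction is controlled by the weaker seminorm $N$.

## 4. Overshoot and Sensitivity Analysis

### 4.1. Upper Bounds for the Overshoot

**Proposition 2** *Let $K$ be the kernel of Proposition 1 and $0<\lambda\le1$. If $d=1$, then $\Lambda(\lambda)\le1$. If $d=2$, then $\Lambda(\lambda)\le C\log^C(e/\lambda)$, where $C$ depends only on $j_0$.*

*Proof.* If $d=1$, projection increases neither the risk nor the norm. The minimizer is unique, so $f_\lambda=\pi(f_\lambda)$.

For $d=2$ we use a level set iteration in the manner of De Giorgi [17]. Take $M=1$. All forms are now averaged over $\Omega$, which preserves (6) and (7). We have $f_\lambda=f\circ\iota$, where $f$ minimizes $\mathcal E(f\circ\iota)+\lambda\|f\|^2$ over $\mathcal G$. In particular $\|f\|^2\le1/\lambda$. Let $W=\|f\|_\infty$, which we may assume is at least $1$. For $s>0$ put
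$$u_s^\pm=(\pm f-s)_+,\qquad E(s)=\|u_s^+\|^2+\|u_s^-\|^2,\qquad H(s)=N(u_s^+)^2+N(u_s^-)^2 .$$

**Comparing two levels.** Let $s\ge1$ and $0<\tau\le1/2$. The normal equation gives
$$\lambda\langle f,u_s^+\rangle=\int(y-f\circ\iota)\,(u_s^+\circ\iota)\,d\rho\le0 .$$
Write $f=s+u_s^+-v$ with $v=(s-f)_+$. Since $\langle s,u_s^+\rangle\ge0$ and $u_s^+v=0$, we obtain
$$\|u_s^+\|^2\le Q(u_s^+,v)\le T(u_s^+,v).$$
Let $v'=\min\{v,\tau s\}=\tau s-u^+_{(1-\tau)s}+u_s^+$. Then $v\le(2/\tau)v'+u_s^-$, and both $v'$ and $u_s^-$ vanish where $u_s^+>0$. By monotonicity of $T$ and (6),
$$\|u_s^+\|^2\le\frac{16}\tau N(u_s^+)\Big(N(u_s^+)+N(u^+_{(1-\tau)s})\Big)+8N(u_s^+)N(u_s^-).$$
Adding the same inequality for $-f$ gives
$$E(s)\le\frac{28}\tau\big(H(s)+H((1-\tau)s)\big). \tag{10}$$

**Splitting the scales.** For every integer $J$ and every $s>0$,
$$H(s)\le\frac3{j_0+J_+}\big(E(s)+8\cdot16^JW^2\big). \tag{11}$$
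The terms with $j>J_+$ are bounded by (5). If $J\ge1$, the remaining terms of $N(u)^2$ sum to at most $\beta_JV_J(u)\le8\cdot4^J\beta_J\|u\|_2^2$. Now use (5), $\sigma_J\le4^J$ and $\|u_s^+\|_2^2+\|u_s^-\|_2^2\le W^2$.

**Iteration.** Put $\tau_J=2772/(j_0+J_+)$, which is at most $1/2$. Since $2772=33\cdot84$, inequalities (10) and (11) give
$$33E(s)\le E(s)+E((1-\tau_J)s)+16^{J+1}W^2 .$$
Consequently, for $s\ge1$,
$$E((1-\tau_J)s)\le16^{J+1}W^2\quad\Longrightarrow\quad E(s)\le16^JW^2. \tag{12}$$

By (7), $E(1)\le4/\lambda\le16^{J_1}W^2$, where $J_1=\lceil\log_{16}(4/\lambda)\rceil$. Fix an integer $J_2\ge0$ with $16^{-J_2}\le1/(4\kappa_0^2)$. Apply (12) successively for $J=J_1-1,\dots,-J_2$. We reach the level
$$s^*=\prod_{J=-J_2}^{J_1-1}(1-\tau_J)^{-1}\le\exp\Big(2\sum_{J=-J_2}^{J_1-1}\tau_J\Big)\le CJ_1^{\,C},$$
at which $E(s^*)\le W^2/(4\kappa_0^2)$. By (9), $W\le s^*+W/2$. Hence $\|f_\lambda\|_\infty\le W\le2s^*$. ∎

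Combining Proposition 2, inequality (1), and Theorem 1 with $m=\lceil1/\lambda\rceil$, we obtain the main result.

**Theorem 2** *Let $X$ be a compact metric space and $0<\lambda\le1$.*

1. *If $\dim X\le1$, some universal kernel has $\Lambda(\lambda)\le1$ for all $\lambda$.*
2. *If $\dim X=2$, every nondegenerate kernel has $\Lambda(\lambda)/\log(1/\lambda)\to\infty$ as $\lambda\to0$. Some universal kernel has $\Lambda(\lambda)\le C\log^C(e/\lambda)$ for all $\lambda$, with an absolute constant $C$.*
3. *If $\dim X\ge3$, every nondegenerate kernel has $c\lambda^{-1/2}\le\Lambda(\lambda)\le\kappa\lambda^{-1/2}$ for all $\lambda$, with $c>0$ depending on the kernel.*

### 4.2. Boundedness of the Projection Operator

The same two thresholds govern the projection.

**Theorem 3** *There are a nondegenerate kernel on $X$ and a finite $C$ with $\|\pi(f)\|_K\le C\|f\|_K$ for all $f\in\mathcal H_K$ if and only if $\dim X\le2$. One can have $C=1$ if and only if $\dim X\le1$. In dimension two, every $C>1$ is possible.*

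*Proof.* Proposition 1 gives the existence statements, since $\gamma\to1$ as $j_0\to\infty$. If $C=1$, then $\Lambda\le1$ as in Proposition 2, and Theorem 2 forces $\dim X\le1$.

Suppose that $\dim X\ge3$ and the bound holds. By scaling, it also holds for the projection $\pi_\eta$ onto any interval $[-\eta,\eta]$. Use the proof of Theorem 1 with $d=3$. By (3), the family $G^t/t$ is bounded in $L^2(\Theta;\mathcal H_K)$, so it has a weak limit $G$ along a sequence $t\to0$.

When $\kappa^2t\le\eta$, the functions $w_{\theta,q}$ and $\pi_\eta(w_{\theta,q})$ agree at all points that contribute to $G^t_{\theta,q}$. Hence (2) gives
$$\int_\Theta\langle\pi_\eta(w_{\theta,q}),G_{\theta,q}\rangle_K\,dq\,d\theta=c_0\qquad\text{for every }\eta>0 .$$
As $\eta\to0$, the functions $\pi_\eta(w_{\theta,q})$ stay uniformly bounded in $\mathcal H_K$ and tend to zero pointwise, hence weakly. Dominated convergence gives $c_0=0$, a contradiction. ∎

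### 4.3. Bounds for the Sensitivity

As in [2], let $\Delta f_{\mathbf z,\lambda}$ be the supremum of $\|f_{\mathbf z,\lambda}-f_{\mathbf z',\lambda}\|_\infty$ over samples that differ in one point.

**Theorem 4** *For every Mercer kernel,*
$$\Delta f_{\mathbf z,\lambda}\le\bar\Delta:=\frac{2\kappa^2M(1+\Lambda(\lambda))}{\lambda m}.$$
*If $\dim X\ge3$ and $K$ is nondegenerate, there are $c,C>0$ such that for all small $\lambda$ and all $m\ge1/\lambda$,*
$$\frac{cM}{\lambda^{3/2}m}\le\Delta f_{\mathbf z,\lambda}\le\frac{CM}{\lambda^{3/2}m}.$$

*Proof.* The first bound follows the argument of [2, Lemma 2]. Subtract the two normal equations and test with $g=f_{\mathbf z,\lambda}-f_{\mathbf z',\lambda}$. The common points contribute a nonnegative term. The two other residuals are at most $M(1+\Lambda(\lambda))$ in modulus. Thus
$$\lambda\|g\|_K^2\le\frac{2\kappa M(1+\Lambda(\lambda))}m\|g\|_K .$$
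Together with (1), this gives both upper bounds.

For the lower bound take $M=1$. Theorem 1 provides $\mathbf z$ and $x^*$ with $W=|f_{\mathbf z,\lambda}(x^*)|\ge c\lambda^{-1/2}\ge2$. Put $k=\lceil4m/W^2\rceil$, so that $k\le m$ and $k\le C\lambda m$. Replace $k$ sample points by $(x^*,0)$, one at a time.

The final estimator $f$ has objective value at most $1$. Hence $(k/m)f(x^*)^2\le1$, and so $|f(x^*)|\le W/2$. One of the $k$ replacements therefore changes the value at $x^*$ by at least $W/(2k)\ge c\lambda^{-3/2}/m$. ∎

### 4.4. Selection of the Kernel and Total Error Bound

Consider the algorithm $f_{\mathbf z,\mathcal A}=\pi(f_{\mathbf z,\lambda})+b$ of [2], with independent Laplace noise $b$ of scale $\bar\Delta/\epsilon$. Its value at any one prescribed input is $\epsilon$-differentially private [1]. We claim no more than this, since a common noise term cancels in the difference of two values. Let $f_\rho$ be the regression function and $L_K$ the integral operator on $L^2_{\rho_X}$.

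**Corollary 2** *Let $\dim X\le1$, and let $K$ be the kernel of Proposition 1 with $d=1$. Suppose $f_\rho\in L_K^r(L^2_{\rho_X})$ with $0<r\le1/2$, and $m\epsilon\ge1$. For $\lambda=\max\{m^{-1/(1+2r)},(m\epsilon)^{-1/(1+r)}\}$,*
$$\mathbb E\,\mathcal E(f_{\mathbf z,\mathcal A})-\mathcal E(f_\rho)=O\big(m^{-2r/(1+2r)}+(m\epsilon)^{-2r/(1+r)}\big).$$
*For $\dim X=2$, the kernel with $d=2$ gives the same bound up to a power of $\log(em)$.*

*Proof.* The noise adds $2\bar\Delta^2/\epsilon^2$ to the risk. One replacement changes the loss of $\pi(f_{\mathbf z,\lambda})$ by at most $4M\bar\Delta$, and the same number therefore bounds its expected generalization gap [18]. Moreover,
$$\mathcal E_{\mathbf z}(\pi(f_{\mathbf z,\lambda}))\le\mathcal E_{\mathbf z}(f_\lambda)+\lambda\|f_\lambda\|_K^2 .$$
The right side has expectation $\mathcal E(f_\rho)+\lambda\langle f_\rho,(L_K+\lambda)^{-1}f_\rho\rangle_\rho$. So the excess risk is at most
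$$\lambda^{2r}\|L_K^{-r}f_\rho\|_\rho^2+4M\bar\Delta+2\bar\Delta^2/\epsilon^2 .$$
Insert Proposition 2 and the value of $\lambda$. ∎

## 5. Conclusions

The estimate $\|f_\lambda\|_\infty\le M$ in [2] can be made true by a choice of nondegenerate kernel exactly when $\dim X\le1$. Allowing a larger constant does not enlarge this class of spaces. The sample error bound for which it was used is unaffected, since that error has mean zero. The sensitivity estimate in [2], of order $\lambda^{-3/2}m^{-1}$, is sharp for every nondegenerate kernel once $\dim X\ge3$. In lower dimensions a suitable kernel reduces it to $\lambda^{-1}m^{-1}$, up to logarithms in dimension two.

Compared with [3] [4], our upper bounds hold for all designs. Theorem 1 shows that from dimension two onward, Lebesgue constants can stay bounded only if the design is restricted. Compared with [5], we determine all compact metric spaces that carry a continuous strictly positive definite kernel with Lebesgue constants at most one.

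Two questions remain open. In dimension two, our upper bound has a large power of the logarithm, and we have not determined the best power. The lower bound in Theorem 4 concerns the estimator before projection, and we do not know whether it holds after projection for every kernel.
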